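# Limits of the dimensionality reduction principle for additive logistic regression with large log odds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stone (1986) showed that the best additive approximation $f^*$ to a bounded log odds function $f$ is bounded and, if smooth, can be estimated at the univariate rate for any number $J$ of predictors. Here the dependence of these results on the size of $f$ is shown to differ for one, two, and three or more predictors. Let the design density lie between $1/V$ and $V$. If $|f|\le T$, the largest possible supremum norm of $f^*$ is $T$ for $J=1$, of order $e^{T/2}$ for $J=2$, and of order $e^{3T/2}$ for $J\ge3$. Next let no bound on $f$ be specified, let the components of $f^*$ have Hölder seminorm of order $p>1$ at most $M$, and measure error by the loss of expected log-likelihood. For fixed $M$, the minimax rate over all estimators is $n^{-2p/(2p+1)}$ for every $J$. Over additive estimators it is $n^{-1/2}$, up to a logarithmic factor, when $J=2$. When $J\ge3$ and $V$ is large, its exponent lies between two constant multiples of $1/p$. If $M$ grows with $n$, uniformly consistent additive estimators exist if and only if $M=o(n^p)$ when $J\le2$, and if and only if $M=o(n)$ when $J\ge3$ and $V$ is large.

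*AMS subject classifications.* Primary 62G20; secondary 62C20, 62J12.

*Key words and phrases.* Generalized additive model, misspecification, minimax lower bound, proper learning, rate of convergence.

## 1. Introduction

The dimensionality reduction principle of Stone (1985) says that the best additive approximation to a function of $J$ predictors should be estimable at the rate for a single predictor. Stone (1986) established it for exponential families, without assuming that the additive model is correct. His first theorem shows that the best additive approximation $f^*$ exists and is bounded. His second gives the rate of convergence of an additive spline estimate. Both assume that the true response function $f$ is bounded.

For a binary response, $f$ is the log odds, so the assumption keeps all probabilities away from 0 and 1. But strong predictors produce extreme probabilities, and the bound on $f$ is seldom known. It is natural to hope for a version of the principle that is uniform in this bound. Squared error cannot be controlled uniformly even when $f$ is constant, since two very large values cannot be told apart. Error will therefore be measured by the expected log-likelihood, the criterion that defines $f^*$.

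With this criterion the bound on $f$ is unnecessary when $J=1$. It is also unnecessary for general $J$ if the fitted function need not be additive. The object of this paper is to show that it cannot be removed for additive fits, and to measure the loss. The loss occurs in two steps, at $J=2$ and at $J=3$.

The reason for the second step is as follows. Rare responses that contradict a confident prediction affect $f^*$, and their effect is transmitted through the region where $f^*$ is near zero. With two predictors, this region links each value of one component only to nearly opposite values of the other, so a range of length $B$ is crossed in about $B$ links. With three predictors, it can link a value $2z$ to two values $-z$, and about $\log B$ links suffice.

## 2. Statement of results

Let $X$ range over $[0,1]^J$ and $Y$ over $\{0,1\}$. Write $\sigma(u)=1/(1+e^{-u})$ and $\mu(x)=\Pr(Y=1\mid X=x)=\sigma(f(x))$. Set $S=2Y-1$, $\ell(u)=\log(1+e^{-u})$ and
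$$L(a)=E\,\ell(Sa(X)),$$
so that $-L(a)$ is the expected log-likelihood of $a$. Fix $V\ge1$.

**Condition 1.** $X$ has a density $g$ with $1/V\le g\le V$.

**Condition 2.** $f$ is bounded. (No particular bound is specified.)

Let $\mathscr A$ be the set of integrable functions of the form $a(x)=\sum_j a_j(x_j)$. By Theorem 1 of Stone (1986), under Conditions 1 and 2 the functional $L$ has an essentially unique minimizer $f^*$ over $\mathscr A$, and $f^*$ is essentially bounded. Let $K_J(T)$ be the supremum of $\|f^*\|_\infty$ over all distributions that satisfy Condition 1 and $|f|\le T$.

The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to constants depending only on $J$, $V$ and the smoothness $p$ introduced below, and $\asymp$ denotes both. Where the Hölder constant $M$ is said to be fixed, the constants may also depend on $M$.

**Theorem 1.** *For $T\ge1$,*
$$K_1(T)=T,\qquad K_2(T)\asymp e^{T/2},\qquad K_J(T)\asymp e^{3T/2}\quad(J\ge3).$$
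*The lower bounds hold already for the uniform design.*

Let $p=q+\alpha>1$, where $q\ge1$ is an integer and $0<\alpha\le1$. Let $\mathscr H(M)$ be the set of $q$ times differentiable functions $h$ on $[0,1]$ with $|h^{(q)}(t)-h^{(q)}(t')|\le M|t-t'|^\alpha$. This is the class used by Stone.

**Condition 3.** The components of $f^*$ belong to $\mathscr H(M)$.

A distribution satisfying Conditions 1–3 satisfies all the conditions of Stone (1986). Set $\Delta(a)=L(a)-L(f^*)$ and $r=p/(2p+1)$. For each such distribution, Stone's Theorem 2 and (1) below show that his additive spline estimate has $\Delta(\hat f_n)=O_{\rm pr}(n^{-2r})$. Define
$$R_n(J,M)=\inf_{\hat f}\ \sup E\Delta(\hat f).$$
The supremum is over distributions satisfying Conditions 1–3, and the infimum is over $\mathscr A$-valued estimators based on a random sample of size $n$. Let $R_n^0(J,M)$ be the same quantity when $\hat f$ need not be additive. In the next two theorems, $V_0$ is a constant depending only on $p$.

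**Theorem 2.** *Let $p>1$ and $M>0$ be fixed, and let $n$ be sufficiently large.*

*(i) $R_n(1,M)\asymp n^{-2r}$, and $R^0_n(J,M)\asymp n^{-2r}$ for every $J$.*

*(ii) If $J=2$, or if $J\ge3$ and $p\le3$, then*
$$n^{-1/2}\lesssim R_n(J,M)\lesssim n^{-1/2}(\log n)^{3/2}.$$
*The lower bound holds for all $J\ge2$ and $p>1$, even if the design is known to be uniform and $|f|\le\log n+2$.*

*(iii) If $J\ge3$, $p>3$ and $V\ge V_0$, then*
$$n^{-\min\{1/2,\ 3/(q+2)\}}\lesssim R_n(J,M)\lesssim n^{-2/(q+2)}(\log n)^{3/2}.$$

Since $2r>2/3$, the uniform version of the principle fails for all $J\ge2$ and $p>1$. In (iii) the exponent tends to zero as $p\to\infty$. This is possible because $\mathscr H(M)$ contains every polynomial of degree $q$, so the classes do not decrease with $p$. The next result shows that the difference between two and three predictors does not depend on that feature.

**Theorem 3.** *Let $p>1$ and $M_n\ge1$.*

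*(i) If $J\le2$, then $R_n(J,M_n)\to0$ if and only if $M_n=o(n^p)$. The same criterion holds for $R_n^0(J,M_n)$ for every $J$.*

*(ii) If $J\ge3$ and $V\ge V_0$, then $R_n(J,M_n)\to0$ if and only if $M_n=o(n)$.*

*Both statements remain true if the components of $f^*$ and their first $q$ derivatives are also required to be bounded by $M_n$.*

Thus a good additive fit needs about $M^{1/p}$ observations with one or two predictors. With three it can need about $M$, however smooth the components are.

These are minimax statements and do not conflict with Stone's theorem for a fixed distribution. The exact exponent in Theorem 2(iii) is not determined here, nor is the need for the logarithmic factors or for $V\ge V_0$. The estimators used in the upper bounds are not meant for computation.

Later work on generalized additive models, such as Horowitz and Mammen (2004) and Yu, Park and Mammen (2008), refines the asymptotics for a fixed distribution. The work closest to the present paper concerns linear logistic regression. Hazan, Koren and Levy (2014) proved slow rates for estimators that stay in the model, using designs supported on two or three points, and found different rates in one and two dimensions. See also Marsden, Duchi and Valiant (2021). Foster et al. (2018) and Mourtada and Gaïffas (2022) recovered fast rates by leaving the model.

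For regular designs, Chardon, Lerasle and Mourtada (2024) showed that under misspecification the linear maximum likelihood estimate needs about $B^2$ observations in fixed dimension, $B$ being the signal strength. The example in Lemma 7 has the same scaling. The lower bounds below, however, apply to all additive estimators, and $f^*$ must be both smooth and optimal in the infinite-dimensional space $\mathscr A$. I know of no earlier version of Theorem 1, of the matching upper bound for two predictors, or of the transition at three.

## 3. Proof of Theorem 1

Call a bounded function on $[0,1]^J$ *balanced* if, for each $j$, its integral over all variables other than $x_j$ vanishes almost everywhere. Equivalently, it integrates to zero against every member of $\mathscr A$. A balanced function stays balanced when further variables are added. Hence all the examples below extend to larger $J$ by adding independent uniform predictors.

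**Lemma 1.** *Under Conditions 1 and 2, a bounded $a\in\mathscr A$ equals $f^*$ if and only if $(\sigma(a)-\mu)g$ is balanced. Moreover,*
$$2\int(\sigma(b)-\sigma(f^*))^2g\le\Delta(b)\le\frac18\int(b-f^*)^2g,\qquad b\in\mathscr A.\tag{1}$$

**Proof.** Let $D(u,w)$ be the Kullback–Leibler divergence between the Bernoulli laws with means $\sigma(u)$ and $\sigma(w)$. It lies between $2(\sigma(w)-\sigma(u))^2$ and $(w-u)^2/8$, and
$$L(b)-L(a)=\int D(a,b)g+\int(\sigma(a)-\mu)(b-a)g.$$
In the balanced case the last integral vanishes, so $a=f^*$ and (1) holds. Otherwise $L(a+th)<L(a)$ for some bounded $h\in\mathscr A$ and small $t$. ∎

Set $\varepsilon=\sigma(-T)\asymp e^{-T}$, so that $|f|\le T$ means $\varepsilon\le\mu\le1-\varepsilon$. In the next two lemmas this bound and Condition 1 are assumed, $a=f^*$ and $v=\sigma(a)-\mu$. Then $|v|\le1$,
$$v\operatorname{sgn}a\ge\varepsilon-e^{-|a|},\qquad\text{and}\qquad\int vhg=0\quad\text{for }h\in\mathscr A.\tag{2}$$
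In their proofs $\Pr$ and $E$ refer to Lebesgue measure, under which the components of $a$ are independent.

**Lemma 2.** *If $J=2$, then $\|a\|_\infty\lesssim\varepsilon^{-1/2}$.*

**Proof.** Write $a=U(x_1)-W(x_2)$ and set
$$F(t)=\Pr(U>t)+\Pr(W>t),\qquad\phi(t)=Ee^{-|U-t|}+Ee^{-|W-t|}.$$
Take $h=1\{U>t\}-1\{W>t\}$. Where $h\ne0$, we have $h=\operatorname{sgn}a$ and $|a|=|U-t|+|W-t|$. So (2) and independence give
$$\varepsilon\Pr(h\ne0)\lesssim E[e^{-|a|};h\ne0]\le\min\{\phi(t)^2,\ F(t)\phi(t)\}.$$
Also $\Pr(h\neq0)\ge F-F^2/2$. On the set $\{t:0<F(t)\le1\}$ it follows that $\varepsilon F\lesssim\phi^2$ and $\varepsilon\lesssim\phi$.

Let $G(t)=\int_t^\infty\phi$. Then $G\le2F+\phi$. On the same set, therefore, $\varepsilon G\lesssim\phi^2$, that is, $-(\sqrt G)'\gtrsim\sqrt\varepsilon$. Since $\sqrt G$ decreases from 2 to 0, this set has length $\lesssim\varepsilon^{-1/2}$. By reflection, so does $\{1\le F<2\}$. Their union is an interval of length at least $\|a\|_\infty$. ∎

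**Lemma 3.** *If $J\ge3$, then $\|a\|_\infty\lesssim\varepsilon^{-3/2}$.*

**Proof.** Taking $h=a$ in (2) gives $E|a|\le V/\varepsilon$. Write $a=\sum Z_j$, where $Z_j=E(a\mid x_j)-(1-1/J)Ea$. Then
$$E|Z_j|\lesssim1/\varepsilon,\qquad F(t):=\sum_j\Pr(|Z_j|>t)\lesssim1/(\varepsilon t).$$
Set $B=\max_j\|Z_j\|_\infty$, $\beta=B/(4J)$ and $b=\log(2/\varepsilon)$. It may be assumed that $B$ exceeds a large multiple of $1/\varepsilon$, so that $B\ge4b$ and $F(\beta)\le1/2$. By (2), $v\operatorname{sgn}a\ge\varepsilon/2$ where $|a|\ge b$.

Fix $t\in[B/2,B)$ and take $h=\sum_j\operatorname{sgn}(Z_j)1\{|Z_j|>t\}$. Let $N_i(t)$ be the event that at least one of the following holds:

- $|Z_j|>\beta$ for at least two indices $j\ne i$;
- for some $j\ne i$, both $|Z_j|>\beta$ and $\big||Z_j|-t\big|\le b+\sum_{l\ne i,j}|Z_l|$.

This event is independent of $Z_i$.

Suppose that $Z_i>t$ and that $N_i(t)$ fails. If all the other $|Z_j|$ are at most $\beta$, then $a\ge B/4\ge b$ and $h=1$, so $vh\ge\varepsilon/2$. Otherwise exactly one other index $j$ has $|Z_j|>\beta$. If $Z_j<-t$, then $h=0$. If $Z_j\ge-t$, then $h>0$, and the failure of $N_i(t)$ gives $a>b$. In both cases $vh\ge0$. The case $Z_i<-t$ is symmetric, and $h=0$ if no $|Z_i|$ exceeds $t$. Thus (2) yields
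$$\frac{\varepsilon}{2V}F(t)(1-F(\beta))\le JV\sum_i\Pr(|Z_i|>t)\Pr(N_i(t)).$$
Since $F(t)>0$, it follows that $\varepsilon\lesssim\sum_i\Pr(N_i(t))$. Integration over $t\in[B/2,B)$ and independence give
$$\varepsilon B\lesssim BF(\beta)^2+F(\beta)(b+1/\varepsilon)\lesssim1/(\varepsilon^2B).$$
Hence $B\lesssim\varepsilon^{-3/2}$. ∎

For the examples, let $g=1$ and $\varepsilon\le1/40$. It suffices to find a large bounded additive $a$ and a function $v$ such that
$$v\text{ is balanced},\qquad|v|\le1/20,\qquad v=\varepsilon\operatorname{sgn}a\ \text{ where }|a|\ge2.\tag{3}$$
Indeed, since $\sigma(-2)>1/10$, the function $\mu=\sigma(a)-v$ then lies in $[\varepsilon,1-\varepsilon]$, and $f^*=a$ by Lemma 1.

**Lemma 4.** *Let $B\ge3$ be an integer with $\varepsilon B^2\le1/5$, and let $a=B(x_1-x_2)$. Then some $v$ satisfies (3).*

**Proof.** Define an antisymmetric matrix $(v_{ij})_{0\le i,j<B}$ by $v_{ij}=\varepsilon$ for $i\ge j+2$ and
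$$v_{j+1,j}=-\varepsilon[(j+1)(B-j-1)-1].$$
For each $l$, the entries with $i>l\ge j$ sum to zero. By antisymmetry, all row and column sums vanish. Take $v(x)=v_{\lfloor Bx_1\rfloor,\lfloor Bx_2\rfloor}$. ∎

The examples with three predictors use a symmetrization. For $z\in\mathbb R^3$ and an odd function $\psi$, write
$$s(z)=z_1+z_2+z_3,\qquad\Psi(z)=\psi(z_1)+\psi(z_2)+\psi(z_3).$$
For finite signed measures on $\mathbb R^3$, write $\gamma\simeq\gamma'$ if $\int\Psi\,d\gamma=\int\Psi\,d\gamma'$ for every bounded measurable odd $\psi$. Let $\gamma^\circ$ be obtained by averaging $\gamma$ over the permutations of the coordinates and then subtracting the image of this average under $z\mapsto-z$. Then
$$\int\sum_jh_j(z_j)\,d\gamma^\circ=\int\Psi\,d\gamma,\qquad\text{where }\psi(t)=\tfrac13\sum_j[h_j(t)-h_j(-t)].$$
Consequently,
$$\gamma\simeq\gamma'\ \text{ implies that }\ \gamma^\circ-\gamma'^\circ\text{ has zero one-dimensional marginals.}\tag{4}$$

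The next example uses a chain of doubling relations, a device familiar from the study of threshold functions with large weights [see Håstad (1994)].

**Lemma 5.** *For $J=3$ and small $\varepsilon$, there are $a$ and $v$ satisfying (3) with $\|a\|_\infty\asymp\varepsilon^{-3/2}$.*

**Proof.** Let $Q$ be a step function on $[0,1]$ that takes each of the values $\pm2^i$, $0\le i\le K$, on a set of measure $\pi_i=2^{-i/3}/20$. Let it vanish on the remaining set, which has measure at least $1/2$. Put $a=\sum_1^3Q(x_j)$, and let $\Pi$ be the law of $(Q(x_1),Q(x_2),Q(x_3))$.

For $\gamma=\varepsilon1\{s>0\}\Pi$ we have $\int\Psi\,d\gamma=\sum_ic_i\psi(2^i)$, where $|c_i|\le3\varepsilon\pi_i$. Set $w_i=\sum_{l=i}^K2^{l-i}c_l$. Let $\gamma'$ put mass $w_0$ at $(1,0,0)$ and mass $w_i$ at $(2^i,-2^{i-1},-2^{i-1})$ for $1\le i\le K$. Since $w_i-2w_{i+1}=c_i$, we have $\gamma\simeq\gamma'$.

Now $|w_i|\lesssim\varepsilon2^{2K/3}2^{-i}$, while the $i$th point has $\Pi$-mass $\gtrsim2^{-i}$. So $K$ can be chosen with $2^K\asymp\varepsilon^{-3/2}$ and $|d\gamma'^\circ/d\Pi|\le1/40$. Also $\gamma'^\circ$ is carried by $\{|s|\le1\}$, and $d\gamma^\circ/d\Pi=\varepsilon\operatorname{sgn}s$. By (4), the density of $\gamma^\circ-\gamma'^\circ$ with respect to $\Pi$, regarded as a function of $x$, satisfies (3). ∎

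**Proof of Theorem 1.** If $J=1$, then $f^*=f$. The upper bounds for $J\geq2$ are Lemmas 2 and 3. The lower bounds follow from Lemmas 4 and 5 for large $T$, and from $K_J(T)\ge T$ for bounded $T$. ∎

## 4. Proof of Theorem 2

The lower bounds come from pairs of nearly identical distributions whose best additive approximations are $a$ and $a/2$. Set $k(u)=\sigma(u)-\sigma(u/2)$. This function is odd. For $u>0$ and $y=e^{-u/2}$,
$$0<k(u)=\frac{y(1-y)}{(1+y)(1+y^2)}\le\min\{1/4,\ e^{-u/2}\}.$$

**Lemma 6.** *Let $a$ be additive with components in $\mathscr H(M)$, and let $g$ satisfy Condition 1. Suppose that $e$ is a function such that $ea\ge0$, $|e|\le g/3$ and $k(a)g-e$ is balanced. Then*
$$R_n(J,M)\ge\frac12\Big(1-\int|e|\Big)^n\int k(a)^2g.$$

**Proof.** Consider the two distributions with design density $g$ and regression functions $\mu_0=\sigma(a)$ and $\mu_1=\sigma(a)-e/g$. Both regression functions are bounded away from 0 and 1. By Lemma 1, the best additive approximations are $a$ and $a/2$, so Conditions 1–3 hold. By (1), the two losses satisfy $\Delta_0(b)+\Delta_1(b)\ge\int k(a)^2g$ for every $b\in\mathscr A$.

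The minimum of the two densities of $(X,Y)$ has total mass $1-\int|e|$. Its $n$-fold product is dominated by both sampling distributions. Integrating $\Delta_0(\hat f)+\Delta_1(\hat f)$ against this product gives the result. ∎

**Lemma 7.** *The lower bound in Theorem 2(ii) holds.*

**Proof.** Let $g=1$, $B=\lceil\sqrt n\,\rceil$, $z_j=Bx_j$ and $a=z_1-z_2$. The components of $a$ are linear, so they lie in $\mathscr H(M)$. The function $\kappa(z)=\int_z^\infty k$ is even, positive, and decreasing on $[0,\infty)$, with $\kappa(0)=\log2$ and $\int_0^\infty\kappa=\pi^2/4$. Thus $I=\int_0^B\kappa$ lies in $[2,5/2]$ for large $n$. Set
$$e=[\kappa(B-z_1)\kappa(z_2)-\kappa(z_1)\kappa(B-z_2)]/I.$$
Then $ea\ge0$ by the monotonicity of $\kappa$, while $|e|\le1/3$ and $\int|e|\,dx\le5/B^2$. Furthermore,
$$\int_0^Bk(z_1-z_2)\,dz_2=\kappa(B-z_1)-\kappa(z_1)=\int_0^Be\,dz_2.$$
By antisymmetry, $k(a)-e$ is balanced. Since $\int k(a)^2dx\gtrsim1/B$, Lemma 6 gives the bound.

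Finally, subtract from both $\mu_0$ and $\mu_1$ the function $v$ of Lemma 4, with $\varepsilon=1/(5B^2)$. This changes neither the best additive approximations nor $\mu_0-\mu_1$, so the proof of Lemma 6 still applies. Both regression functions now lie in $[\varepsilon,1-\varepsilon]$. Hence $|f|\le\log(5B^2)\le\log n+2$ for large $n$. ∎

For three predictors, let $\rho$ be a positive even probability density on $[-B,B]$, with quantile function $Q$. Let $\Pi$ have density $\rho(z_1)\rho(z_2)\rho(z_3)$, and set
$$\Gamma=k(s)1\{s>0\}\Pi.$$
The total mass of a nonnegative measure $\eta$ is denoted by $|\eta|$.

**Lemma 8.** *Let $Q\in\mathscr H(M)$. Suppose that $\gamma$ and $\eta$ are nonnegative measures on $\{s>0\}$ with*
$$\gamma\le A\Gamma,\qquad\eta\le\Pi/3,\qquad\Gamma+\gamma\simeq\eta.\tag{5}$$
*If $J\ge3$ and $V\ge1+A$, then*
$$R_n(J,M)\ge\frac{(1-2|\eta|)^n}{2(1+A)}\int k(s)^2d\Pi.$$

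**Proof.** We have $(\Gamma+\gamma)^\circ=k(s)w\Pi$ with $1\le w\le1+A$. Also $\eta^\circ=e_0\Pi$ with $e_0s\ge0$ and $|e_0|\le1/3$. Put $\bar w=\int w\,d\Pi$ and $z_j=Q(x_j)$. By (4), Lemma 6 applies with $a=s(z)$, $g=w/\bar w$ and $e=e_0/\bar w$. ∎

**Lemma 9.** *Let $m$ be odd with $5\le m\le q$. If $J\ge3$ and $V$ exceeds a constant depending only on $m$, then $R_n(J,M)\gtrsim n^{-3/(m+3)}$ for large $n$.*

**Proof.** In this proof constants depend only on $m$. Let $B$ be large, and put $\theta=1/m$, $\tau=B^{-3\theta}$ and $Q(x)=B(2x-1)^m$. Then $Q\in\mathscr H(M)$ and $\rho(z)=\frac\theta2B^{-\theta}|z|^{\theta-1}$. Since $3\theta<1$,
$$\rho*\rho(z)\lesssim B^{-2\theta}|z|^{2\theta-1},\qquad\rho*\rho*\rho(z)\lesssim\tau|z|^{3\theta-1}.\tag{6}$$
As a convolution of symmetric unimodal densities, $\rho*\rho$ is symmetric and unimodal. For odd $\psi$ we have $\int\Psi\,d\Gamma=\int_0^B\psi\nu_0$, where
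$$\nu_0(z)=3\rho(z)\int_0^\infty k(u)\,[\rho*\rho(u-z)-\rho*\rho(u+z)]\,du.$$
Unimodality and (6) give
$$0\le\nu_0\lesssim\tau\omega,\qquad\omega(z)=z^{\theta-1}(1+z)^{2\theta-1}.$$
The measure $\gamma$ will move the mass $\nu_0$ out to distances of order $B$.

Let $H\ge4$ be a constant to be chosen, and put $z_0=B/(8H)$. We may assume $z_0\ge2$. Given $0<z\le z_0$, set $t=H(z+2)\le B/4$. Draw $u$ uniformly from $[1,2]$ and, independently, $\xi$ uniformly from $[t,2t]$. Then draw $w$ uniformly from $[-\xi,\xi]$. With $d=z+u$, form the random point
$$Z=(-z,\ d/2+w,\ d/2-w).$$
Here $s(Z)=u$, and the last two coordinates are at most $3t\le B$ in absolute value. Because $\psi$ is odd,
$$\psi(z)+E\Psi(Z)=E\,\frac1\xi\int_{\xi-d/2}^{\xi+d/2}\psi=\int\psi(y)\,\pi(z,y)\,dy,\tag{7}$$
where $\pi$ is a kernel with $0\le\pi(z,y)\le(z+2)t^{-2}1\{t/2\le y\le3t\}$.

Define $\nu_{i+1}(y)=\int_0^{z_0}\nu_i(z)\pi(z,y)\,dz$. The kernel vanishes for $y<H$. For $y\ge H$,
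$$\int_0^{z_0}\omega(z)\pi(z,y)\,dz\le\frac9{y^2}\int_0^{2y/H}(z+2)\omega(z)\,dz\le CH^{-3\theta}\omega(y),$$
with $C$ independent of $H$. Fix $H$ so that $CH^{-3\theta}\le1/2$. Then $\nu=\sum_{i\ge0}\nu_i\lesssim\tau\omega$.

Let $\gamma$ be the mixture of the laws of $Z$ with weight $\nu(z)\,dz$ on $(0,z_0]$. Integrating (7) gives $\int_0^{z_0}\psi\nu+\int\Psi\,d\gamma=\int_0^B\psi(\nu-\nu_0)$, that is,
$$\int\Psi\,d(\Gamma+\gamma)=\int_{z_0}^B\psi\nu.\tag{8}$$
Given $z$, the last two coordinates of $Z$ have density at most $1/(2t)$. So the density of $\gamma$ is at most $\nu(z)/(2t)\lesssim\rho(z)\rho(3t)^2$. Since $\rho$ decreases on $(0,B]$ and $k$ is bounded away from zero on $[1,2]$, it follows that $\gamma\lesssim\Gamma$.

Let $\eta$ be the product of $\nu(z)\,dz$ on $[z_0,B]$ and the uniform law on $[-z_0/3,z_0/3]^2$. It is carried by $\{s>0\}$, and $\Gamma+\gamma\simeq\eta$ by (8). Its density is $\lesssim B^{-4}$, while that of $\Pi$ is $\gtrsim B^{-3}$. Thus (5) holds for large $B$, with $A$ depending only on $m$.

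Taking $\psi(z)=z$ on $[-B,B]$ in (8) and using (6), we get $z_0|\eta|\lesssim\int s\,d\Gamma\lesssim\tau$. Hence $|\eta|\lesssim B^{-1-3\theta}$. Also $\int k(s)^2d\Pi\gtrsim\Pi([1,2]^3)\gtrsim\tau$. With $B^{1+3\theta}=n$, Lemma 8 gives $R_n\gtrsim\tau=n^{-3/(m+3)}$. ∎

The upper bounds are considered next. Call $b$ a *shrinkage* of $a$ if $b(x)$ lies between 0 and $a(x)$ for every $x$. Define its *cost* to be $\int_{\{b\ne a\}}e^{-|b|}dx$. Since $\ell(u)=u_-+\ell(|u|)$, a shrinkage satisfies
$$\ell(Sb)\le\ell(Sa)+e^{-|b|}1\{b\ne a\}.\tag{9}$$
In particular, it increases $L$ by at most $V$ times its cost.

Let $\mathscr B$ be the set of additive functions whose components lie in $\mathscr H(1)$ and vanish at 0 together with their first $q$ derivatives. Its members are bounded by $J$. In the supremum norm it has $\delta$-nets of log-cardinality $\lesssim\delta^{-1/p}$ [Kolmogorov and Tikhomirov (1959)]. An additive function with components in $\mathscr H(M)$ has the form $P+h$, where $h\in M\mathscr B$ and $P$ is an additive polynomial of degree at most $q$.

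**Lemma 10.** *(i) Let $a=P+h$ be as above, with $\|P\|_\infty>D>0$. Then the shrinkage $Da/\|P\|_\infty$ has cost $\lesssim((1+M)/D)^{1/q}$.*

*(ii) For $0<\delta\le1$ and $n\ge2$, there are a finite set $\mathscr Q$ of additive polynomials of degree at most $q$ and a finite set $\mathscr N\subset\mathscr Q+M\mathscr B$ such that*
$$\log|\mathscr Q|\lesssim\log(n(1+M)),\qquad\log|\mathscr N|\lesssim(M/\delta)^{1/p}+\log(n(1+M)),$$
*and $\min_{a\in\mathscr N}\Delta(a)\lesssim\delta^2+1/n$ whenever Conditions 1–3 hold.*

**Proof.** For a polynomial $P$ of degree at most $q$ on $[0,1]$, Remez's inequality shows that $\{|P|\le u\}$ has measure $\lesssim(u/\|P\|_\infty)^{1/q}$. The same holds for additive polynomials. Indeed, either $|P|\ge\|P\|_\infty/2$ everywhere, or some component has oscillation at least $\|P\|_\infty/(2J)$ and the univariate bound applies in that variable. So for $b=Da/\|P\|_\infty$, the set $\{|b|\le u\}$ has measure $\lesssim((u+M)/D)^{1/q}$. Integration against $e^{-u}du$ proves (i).

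For (ii), write $f^*=P+h$ and replace $h$ by a nearest point $h'$ of a $\delta$-net of $M\mathscr B$. By (1), $\Delta(P+h')\le\delta^2/8$. Put $D=(1+M)n^q$. By (i), there is a $c\in(0,1]$ with $\|cP\|_\infty\le D$ and $\Delta(cP+ch')\lesssim\delta^2+1/n$. Replace $cP$ by a nearest point of a $(1/n)$-net $\mathscr Q$ of the polynomials of norm at most $D$. In $ch'$, round $c$ down to a multiple of $1/(n(1+M))$. These changes alter $L$ by at most $(J+1)/n$, since $\ell$ is 1-Lipschitz. Let $\mathscr N$ be the set of all possible results. ∎

**Lemma 11.** *For $n\geq2$, every positive integer $N$ and every $0<\delta\le1$,*
$$\min\{1,\ N/n,\ M^2N^{-2p}\}\lesssim R_n^0(J,M)\lesssim\delta^2+\frac{(M/\delta)^{1/p}+\log(n(1+M))}n.$$
*The same bounds hold for $R_n(1,M)$.*

**Proof.** For the lower bound, take $g=1$ and $f=\beta\sum_{i=0}^{N-1}\pm\phi(Nx_1-i)$. Here $\phi$ is a fixed smooth bump supported in $(0,1)$, and $\beta^2$ is a small multiple of the minimum on the left. Then $f^*=f$ satisfies Condition 3, and the first inequality in (1) holds for every $b$, additive or not. Changing one sign moves the sampling distribution by $\lesssim n\beta^2/N$ in Kullback–Leibler divergence. Assouad's lemma [Tsybakov (2009), Chapter 2] gives a risk $\gtrsim\beta^2$.

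For the upper bound, use the progressive mixture rule [Barron (1987), Catoni (2004)]. Put the uniform prior on $\mathscr N$, and average the posterior predictive probabilities based on the first $0,1,\dots,n$ observations. Let $\hat f$ be the log odds of this average. The chain rule and Jensen's inequality give, for any distribution,
$$EL(\hat f)\le\min_{a\in\mathscr N}L(a)+\frac{\log|\mathscr N|}{n+1}.$$
Now apply Lemma 10. The function $\hat f$ is bounded, so it lies in $\mathscr A$ when $J=1$. ∎

An additive estimator will be obtained by fitting with a truncated loss and then shrinking the fit to a small range. The next two lemmas bound the cost of doing so without losing additivity.

**Lemma 12.** *Let $J=2$ and $t\ge2$. Every bounded $a\in\mathscr A$ has an additive shrinkage $b$ with $\|b\|_\infty\le t$ and cost $\lesssim1/t$.*

**Proof.** Write $a=U(x_1)-W(x_2)$ and put $K=\lfloor t/2\rfloor$. For $1\le i\le K$, let $w_i$ be the $i/(K+1)$ quantile of $W$ under Lebesgue measure. Set $e_1=w_1$ and $e_i=\max(w_i,e_{i-1}+1)$. The intervals $[e_i,e_i+1]$ have disjoint interiors. By induction, their union $E_+$ contains each $[w_i,e_i+1]$. Construct $E_-$ in the same way, working from right to left, and put $E=E_+\cup E_-$.

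Let $\phi(z)$ be the length of $E\cap(-\infty,z]$, and set $b=\phi(U)-\phi(W)$. This is an additive shrinkage of $a$ with $|b|\le2K$.

Let $I$ be the closed interval between $U$ and $W$, and let $N$ count the indices with $w_i\in I$. If $b\ne a$, there is a point $y\in I\setminus E$. For each $w_i\in I$ to the left of $y$, the interval $[e_i,e_i+1]$ lies in $I$ and to the left of $y$. The points $w_i\in I$ to the right of $y$ are handled by $E_-$. Hence $|b|\ge N$.

Given $U$, let $j$ count the indices with $w_i<U$. Then $N\le l$ implies $w_{j-l}<W<w_{j+l+1}$, where quantiles with indices out of range are read as $\mp\infty$. This has probability at most $(2l+1)/(K+1)$. So the cost is at most $\int e^{-N}dx\lesssim1/t$. ∎

Set $\lambda=1$ if $J=2$, and $\lambda=\min(1,2/q)$ if $J\ge3$.

**Lemma 13.** *Let $M$ be fixed, $J\ge2$ and $t\ge2$. Every additive $a$ with components in $\mathscr H(M)$ has an additive shrinkage $b$ with $\|b\|_\infty\le t$ and cost $\lesssim t^{-\lambda}\log t$.*

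**Proof.** By Lemma 12 it may be assumed that $J\ge3$. It may also be assumed that $t\ge16JM$, since otherwise $b=0$ will do.

Number the components in decreasing order of oscillation. Let $c\le1$ be the largest number for which the second component of $ca$ has oscillation at most $t/(4J)$. Then $ca=U(x_1)+W(x_2,\dots,x_J)$ with $W$ additive and $|W|\le t/4$. Obtain $b$ by clipping $U$ to $[-3t/4,3t/4]$. This is an additive shrinkage of $a$ with $|b|\le t$, and $|b|\ge t/2$ wherever clipping occurs. Its cost is at most
$$e^{-t/2}+1\{c<1\}\int e^{-|ca|}dx.$$

If $c<1$, then $ca$ is within $JM$ of an additive polynomial $P$ having two components of oscillation at least $t/(8J)$. For a real polynomial $P_j$ of degree at most $q$, van der Corput's estimate gives $|\int_0^1e^{iP_j}|\lesssim(\operatorname{osc}P_j)^{-1/q}$ [Stein and Wainger (2001), Proposition 2.1]. Since $e^{-|u|}=\pi^{-1}\int e^{i\xi u}(1+\xi^2)^{-1}d\xi$,
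$$\int e^{-|ca|}dx\lesssim\int e^{-|P|}dx\lesssim\int\frac{\min\{1,|t\xi|^{-2/q}\}}{1+\xi^2}\,d\xi\lesssim t^{-\lambda}\log t.\qquad∎$$

Let $[a]_t$ denote $a$ clipped to $[-t,t]$; it need not be additive. Put $\Delta_t(a)=\Delta([a]_t)$. A shrinkage $b$ of $a$ with $|b|\le t$ is also a shrinkage of $[a]_t$, at no greater cost. Hence (9) gives
$$\Delta_t(a)\le\Delta(a)+e^{-t},\qquad\Delta(b)\le\Delta_t(a)+V\cdot\operatorname{cost}(b).\tag{10}$$

**Lemma 14.** *For fixed $M$ and $J\ge2$, $R_n(J,M)\lesssim n^{-\lambda/(1+\lambda)}(\log n)^{3/2}$ for large $n$.*

**Proof.** Put $t=n^{1/(1+\lambda)}$, so that $t/n=t^{-\lambda}$, and put $\varepsilon_n=t^{-\lambda}(\log n)^{3/2}$. Write $\zeta_a=\ell(S[a]_t(X))$, which lies in $[0,t+1]$.

The first step is a second moment bound. Let $a$ be additive with components in $\mathscr H(M)$. Since $\Delta\ge0$ on $\mathscr A$, Lemma 13 and (10) give $\Delta_u(a)\ge-Cu^{-\lambda}\log u$ for all $u\ge2$. Set $\xi=\min\{(Sa(X))_-,t\}$. For $2\le u\le t$, the decomposition of $\ell$ used in (9) gives
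$$E(\xi-u)_+\le\Delta_t(a)-\Delta_u(a)+e^{-u}\lesssim\Delta_t(a)_++u^{-\lambda}\log u.$$
For $0\le u\le2$, use $E\xi\le\Delta_t(a)+L(f^*)$ and $L(f^*)\le\log2$. Now $\xi^2=2\int_0^t(\xi-u)_+du$ and $\zeta_a\le\xi+\log2$. Therefore
$$E\zeta_a^2\lesssim t\Delta_t(a)_++t^{1-\lambda}(\log t)^2.\tag{11}$$

Take $\mathscr Q$ and $\mathscr N$ from Lemma 10 with $\delta=n^{-1/2}$. Let $G(a)$ be the sample mean of $\zeta_a$ minus its expectation. For fixed $P$, the variable $\zeta_{P+h}-\zeta_P$ is bounded by $JM$ and is 1-Lipschitz in $h\in M\mathscr B$ for the supremum norm. The entropy integral of $\mathscr B$ is finite, so Dudley's bound gives
$$E\sup_{h\in M\mathscr B}|G(P+h)-G(P)|\lesssim n^{-1/2}.$$
Apply the bounded differences inequality to this supremum and Bernstein's inequality to $G(P)$ [see Boucheron, Lugosi and Massart (2013) for all three tools]. A union bound over $\mathscr Q$ shows that, with probability at least $1-1/n$,
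$$|G(P+h)|\lesssim\Big(\frac{(1+E\zeta_P^2)\log n}n\Big)^{1/2}+\frac{t\log n}n\qquad\text{for all }P\in\mathscr Q,\ h\in M\mathscr B.$$
Since $E\zeta_P^2\lesssim1+E\zeta_{P+h}^2$, it follows from (11) that on this event
$$|G(a)|\le\tfrac12\Delta_t(a)_++C\varepsilon_n\qquad\text{for all }a\in\mathscr N.\tag{12}$$

Let $\hat a$ minimize the sample mean of $\zeta_a$ over $\mathscr N$. By Lemma 10 and (10), some $a_0\in\mathscr N$ has $\Delta_t(a_0)\lesssim1/n$. Since
$$\Delta_t(\hat a)\le\Delta_t(a_0)+|G(a_0)|+|G(\hat a)|,$$
(12) gives $\Delta_t(\hat a)\lesssim\varepsilon_n$. Let $\hat f$ be the shrinkage of $\hat a$ from Lemma 13, whose construction does not involve the unknown distribution. By (10), $\Delta(\hat f)\lesssim\varepsilon_n$ on the event above. Its complement contributes at most $(t+1)/n$ to the risk. ∎

**Proof of Theorem 2.** Part (i) is Lemma 11 with $N=\lceil n^{1/(2p+1)}\rceil$ and $\delta=n^{-r}$. The upper bounds in (ii) and (iii) are Lemma 14. Lemma 7 gives the lower bound in (ii), and that in (iii) when $q\le4$. For $q\ge5$, apply Lemma 9 with $m$ the odd member of $\{q-1,q\}$. ∎

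## 5. Proof of Theorem 3

In this section no constant depends on $M$ or $B$. The main task is to satisfy (5) with $|\eta|\lesssim1/B$ while keeping $\int k(s)^2d\Pi$ bounded away from zero. This calls for a smooth version of the step function in Lemma 5.

Let $t_0=4$, $t_{i+1}=2t_i+3$ and $I_i=[t_i,t_i+1]$. Let $K$ be a large integer, and put $B=4t_K\asymp2^K$. Write $\langle z\rangle=(1+z^2)^{1/2}$.

**Lemma 15.** *There is a positive even probability density $\rho$ on $[-B,B]$, with quantile function $Q$, such that:*

*(a) $\rho(z)\lesssim\langle z-z'\rangle^2\rho(z')$ for $z,z'\in[-B,B]$;*

*(b) $\rho\gtrsim2^{-i/3}$ on $I_i$ for $0\le i\le K$;*

*(c) $\rho\lesssim1$ and $\rho(\pm B)\lesssim1/B$;*

*(d) $\|Q^{(m)}\|_\infty\lesssim B$ for $0\le m\le q+1$.*

**Proof.** Put $\theta=1/(q+1)$ and
$$\rho_i(z)=2^{-i/3}\langle z\rangle^{-2}+B^{-\theta}\langle z\rangle^{\theta-1}\langle z/t_i\rangle^{-1},\qquad\rho(z)=c_K\sum_{i=0}^K[\rho_i(z-t_i)+\rho_i(z+t_i)].$$
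Since $\int\rho_i\lesssim2^{-i/3}+(t_i/B)^\theta$ and the term $i=0$ has mass $\gtrsim1$, the normalizing constant satisfies $c_K\asymp1$. Property (a) holds term by term, because $\langle z\rangle\le\sqrt2\langle z-z'\rangle\langle z'\rangle$. Property (b) and the bound $\rho\lesssim1$ are immediate. At $z=\pm B$, the $i$th term is $\lesssim(2^{-i/3}+t_i)B^{-2}$, which gives (c).

Let $d(z)$ be the smallest of the numbers $\langle z\pm t_i\rangle$. Then $d\lesssim B$ and $|\rho^{(m)}|\lesssim\rho d^{-m}$ for $m\le q$. The point $\pm t_i$ nearest to $z$ is within $3t_i$ of $z$, so $\rho\gtrsim B^{-\theta}d^{\theta-1}$. Repeated differentiation of $Q'=1/\rho(Q)$ now gives, for $1\le m\le q+1$,
$$|Q^{(m)}|\lesssim\rho(Q)^{-m}d(Q)^{1-m}\lesssim B^{\theta m}d(Q)^{1-\theta m}\lesssim B.\qquad∎$$

**Lemma 16.** *For this $\rho$ and large $K$, there are nonnegative measures $\gamma$ and $\eta$ on $\{s>0\}$ that satisfy (5) with $A$ depending only on $q$ and $|\eta|\lesssim1/B$.*

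**Proof.** In this proof constants depend only on $q$. Every piece of $\gamma$ will be carried by $\{1\le s\le4\}$, where $k$ is bounded away from zero. To get $\gamma\lesssim\Gamma$, it is therefore enough to show that $\gamma\lesssim\Pi$.

First set aside the boundary region $D=\{z:\min_jz_j<-B+s(z)+4\}$. By (a) and (c),
$$\Gamma(D)\lesssim\rho(-B)\int_0^\infty k(u)\langle u+4\rangle^3du\lesssim1/B.$$
Restrict $\Gamma$ to the complement of $D$, and interchange $z_1$ and $z_3$ whenever $\rho(z_3)>\rho(z_1)$. The resulting measure $\Gamma_1$ satisfies $\Gamma_1\simeq\Gamma|_{D^c}$ and $\Gamma_1\le2\Gamma$. It is carried by $D^c\cap\{\rho(z_3)\le\rho(z_1)\}$. Hence, with $u=s(z)$,
$$\text{the density of }(z_1,u)\text{ under }\Gamma_1\text{ is at most }2k(u)\rho(z_1)^2.\tag{13}$$

Next $\Gamma_1$ is moved to $I_0$. Given $z$, put $N=\lceil u/2\rceil+1$, $y_0=z_1$ and $y_i=z_1-2i+U_i$ for $1\le i\le N$, where the $U_i$ are independent and uniform on $[0,1]$. These points lie in $[-B,B]$ because $z\notin D$. Let $W$ be independent of them and uniform on $I_0=[4,5]$. For odd $\psi$,
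$$\Psi(z)+\Psi(-y_N,-z_2,-z_3)+\sum_{i=1}^N\Psi(-y_{i-1},y_i,W)=N\psi(W).\tag{14}$$
Each of the $N+1$ new triples has its coordinate sum in $[1,4]$. Let $\gamma_0$ be the sum of their laws, integrated with respect to $\Gamma_1(dz)$. By (14),
$$\int\Psi\,d(\Gamma_1+\gamma_0)=c\int_{I_0}\psi,\qquad c=\int N\,d\Gamma_1\lesssim1.$$

To bound $\gamma_0$, note that $|y_i-z_1|\le u+4$ and that, given $z$, the variables $y_1,\dots,y_N$ are independent with densities at most 1. By (a), the density of $(y_N,z_2,z_3)$ at $(y,z_2,z_3)$ is
$$\lesssim\rho(y)\rho(z_2)\rho(z_3)\int_0^\infty k(u)\langle u+4\rangle^2du.$$
By (13) and (a), the sum over $i$ of the densities of $(y_{i-1},y_i)$ at $(y,y')$ is at most
$$2\rho(y)^2\int_0^\infty k+2\int_0^\infty Nk(u)\int_{|z_1-y|\le u+4}\rho(z_1)^2\,dz_1\,du\lesssim\rho(y)^2.$$
This sum vanishes unless $|y-y'|\le3$, so it is $\lesssim\rho(y)\rho(y')$. By (b), the density of $W$ is $\lesssim\rho$. Since $\rho$ is even, $\gamma_0\lesssim\Pi$.

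Finally the mass is moved from $I_0$ to $I_K$, and halved at each step. For $1\le i\le K$, let $\gamma_i$ be $c2^{-i}$ times the uniform law on $I_i\times(-I_{i-1})\times(-I_{i-1})$. These cubes are disjoint and lie in $\{1\le s\le4\}$. By (b), the density of $\Pi$ on the $i$th cube is $\gtrsim2^{-i}$. So $\gamma=\sum_0^K\gamma_i\lesssim\Pi$. Moreover,
$$\int\Psi\,d\gamma_i=c2^{-i}\int_{I_i}\psi-c2^{-(i-1)}\int_{I_{i-1}}\psi,\qquad\text{whence}\qquad\int\Psi\,d(\Gamma_1+\gamma)=c2^{-K}\int_{I_K}\psi.$$

Let $\eta_1$ be $c2^{-K}$ times the uniform law on $I_K\times[-1,1]^2$, and set $\eta=\Gamma|_D+\eta_1$. Then $\Gamma+\gamma\simeq\eta$ and $|\eta|\lesssim1/B$. Also $\Gamma\le\Pi/4$, and $\eta_1\lesssim2^{-2K/3}\Pi$ by (a) and (b). Thus $\eta\le\Pi/3$ for large $K$. ∎

**Lemma 17.** *If $p>1$ and $M_n=o(n)$, then $R_n(J,M_n)\to0$ for every $J$ and $V$.*

**Proof.** Put $D=(n(1+M_n))^{1/2}$, so that $1+M_n=o(D)$ and $D=o(n)$. Let $\mathscr G$ consist of the functions $P+h$ with $\|P\|_\infty\le D$ and $h\in D\mathscr B$. It has $u$-nets of log-cardinality $\lesssim(D/u)^{1/p}$. By Lemma 10(i), $\inf_{\mathscr G}\Delta=o(1)$, uniformly under Conditions 1–3.

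Write $\zeta_a=\ell(Sa(X))$. Let $L_n(a)$ be its sample mean and $\Pr_n$ the empirical distribution. Let $\hat f$ minimize $L_n$ over a finite $(1/n)$-net of $\mathscr G$. Then $EL_n(\hat f)\le L(f^*)+o(1)$.

Fix $0<\delta<1/2$ and put $u_i=\delta(1+\delta)^i$. Let $I$ be the first index with $u_I\ge(J+1)D+1$, so that $\zeta_a\le u_I$ for $a\in\mathscr G$. For $0\le i\le I$, take a $(\delta u_i/2)$-net $\mathscr G_i$ of $\mathscr G$. With $E_{b,i}=\{\zeta_b>(1+\delta/2)u_i\}$, set
$$\Xi_i=\max_{b\in\mathscr G_i}\big[(1-\delta)\Pr(E_{b,i})-{\Pr}_n(E_{b,i})\big]_+.$$
The binomial moment generating function shows that $\exp\{\delta n[(1-\delta)\Pr(E_{b,i})-\Pr_n(E_{b,i})]\}$ has expectation at most 1. By Jensen's inequality, $E\Xi_i\le\log(1+|\mathscr G_i|)/(\delta n)$.

Given $a\in\mathscr G$, let $b$ be a nearest point of $\mathscr G_i$. Then $\{\zeta_a>u_{i+1}\}\subset E_{b,i}\subset\{\zeta_a>u_i\}$, so
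$$(1-\delta)\Pr(\zeta_a>u_{i+1})\le{\Pr}_n(\zeta_a>u_i)+\Xi_i.$$
Multiply by $u_i-u_{i-1}=(1+\delta)^{-2}(u_{i+2}-u_{i+1})$ and sum over $0\le i\le I$. This gives, for all $a\in\mathscr G$,
$$\frac{1-\delta}{(1+\delta)^2}\,(L(a)-2\delta)\le L_n(a)+\sum_{i=0}^I\delta u_i\Xi_i.$$
Since $p>1$, the last sum has expectation
$$\lesssim\frac1n\sum_{i=0}^Iu_i\Big[1+\Big(\frac D{\delta u_i}\Big)^{1/p}\Big]\le C_\delta\frac Dn\to0.$$
Take $a=\hat f$ and recall that $L(f^*)\le\log2$. It follows that $\limsup_nR_n(J,M_n)\lesssim\delta$, and $\delta$ is arbitrary. ∎

**Proof of Theorem 3.** If $M_n/n^p$ does not tend to zero, Lemma 11 with $N=n$ shows that $R_n^0$ does not tend to zero, and hence neither does $R_n$. If $M_n=o(n^p)$, the same lemma gives $R^0_n(J,M_n)\to0$ and $R_n(1,M_n)\to0$.

Let $J=2$ and $M_n=o(n^p)$. Fix $\delta$ and $t$, and take $\mathscr N$ from Lemma 10, so that $\log|\mathscr N|=o(n)$. By Hoeffding's inequality, the expected maximum over $\mathscr N$ of the deviation of the sample mean of $\ell(S[a]_t(X))$ from its expectation tends to zero, uniformly over distributions. Minimize this sample mean over $\mathscr N$, and apply Lemma 12 to the minimizer. By (10), $\limsup_nR_n(2,M_n)\lesssim\delta^2+1/t$. Letting $\delta\to0$ and $t\to\infty$ completes the proof of (i).

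In (ii), sufficiency is Lemma 17. Suppose instead that $M_n\ge\delta n$ along a subsequence, for some $\delta>0$. By Lemma 15(d), along this subsequence $K$ can be chosen so that $B\asymp\delta n$ and $\|Q^{(m)}\|_\infty\le M_n$ for $0\le m\le q+1$. In particular, $Q\in\mathscr H(M_n)$. By Lemma 15(b), $\int k(s)^2d\Pi\gtrsim\Pi(I_0^3)\gtrsim1$. For $V\ge1+A$, Lemmas 8 and 16 give
$$R_n(J,M_n)\gtrsim(1-C/B)^n,$$
which stays bounded away from zero along the subsequence.

For the final assertion of the theorem, note that the upper bounds apply to any subclass. The examples just used, including those of Lemma 11, satisfy the additional bounds on the components and their derivatives. ∎
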